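\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Htwo}{\mathbb{H}^2}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[What walks with jumps remember]{What a population of walks with jumps remembers}
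\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A walk with jumps, in the sense of DeBlois, Einstein and Victor, turns a spike train into a path in $\Htwo$. We feed one train to $m$ such walks, with a common speed, right-angled jumps and distinct jump lengths, and ask which trains can be recovered from the $m$ endpoints and endvectors when the duration and the number $k$ of spikes are known. All of them can if and only if $k\le 2m$. Almost all can if $k<3m$, and almost none if $k>3m$. Our main result classifies the two-sided infinite trains without bursts all of whose finite segments are recoverable. They are the finite-gap trains whose complexity, an explicit integer independent of the jump lengths, is at most $m$. In particular, $m$ walks recover arbitrarily long segments of any such train whose interspike intervals have period at most $m$, and this fails for almost every train of each longer period.
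\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the \textit{walks with jumps} of DeBlois, Einstein and Victor \cite{DEV}, which convert the firing times of a neuron into a motion in the hyperbolic plane. A point leaves an origin $o$ with heading $\bv$ and follows a geodesic at speed $s$. Whenever the neuron fires, the point is displaced by a distance $\ell$ at an angle $\theta$ to its heading, and the heading is carried along by parallel transport. The final position and heading are the \textit{endpoint} and \textit{endvector}.

In the Euclidean plane these would record only the elapsed time and the number of spikes. In $\Htwo$ they also respond to timing, but they are only three numbers. Indeed, for $\theta\in(0,\pi/2]$ the trains in a dense open set can be perturbed without changing them, as soon as there are more than three spikes \cite[Corollary 2.20]{DEV}. We ask about the exceptions, and we let several walks listen to the same neuron. \emph{Which spike trains can be read back exactly, however long they go on?}

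\begin{definition}
A \textbf{population of $m$ walks} consists of initial data $(o,\bv,s,\theta=\pi/2,\ell_j)$, $1\le j\le m$, with distinct jump lengths $\ell_j>0$. We choose the unit of time so that $s=1$. The trains with $k$ spikes and duration $T>0$ form the simplex
\[ \overline T_k=\{\bt\in\R^k : 0\le t_1\le\dots\le t_k\le T\}, \]
with interior $T_k$. The \textbf{code} of a train is the list of its $m$ endpoint-endvector pairs. The train is \textbf{recoverable} if no other point of $\overline T_k$ has the same code.
\end{definition}

Thus the Euclidean information, $k$ and $T$, is regarded as known throughout. Section \ref{S:short} determines how many spikes a population can hold.

\begin{theorem}\label{T:capacity}
Fix a population of $m$ walks and a duration $T$.
\begin{enumerate}
\item If $k\le 2m$, every train in $\overline T_k$ is recoverable.
\item If $k>2m$, some train in $T_k$ is not. This remains true for $m$ walks with arbitrary speeds, jump angles and jump lengths.
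\item If $2m<k<3m$, the non-recoverable trains form a set of dimension at most $2k-3m$, hence of measure zero.
\item If $k>3m$, the recoverable trains form a set of measure zero.
\end{enumerate}
\end{theorem}

The rest of the paper is about the trains that escape part (4) for every $k$.

\begin{definition}
An \textbf{unending train} is a strictly increasing sequence $(t_n)_{n\in\Z}$ with $t_n\to\pm\infty$ as $n\to\pm\infty$. A \textbf{segment} is its restriction to a compact time interval, translated to begin at time $0$. A population \textbf{remembers} the train if every segment is recoverable.
\end{definition}

The answer is phrased in terms of the following matrices, in which $\tau$ is an indeterminate:
\begin{equation}\label{E:L}
L_t(\tau)=\begin{pmatrix}1&\tau e^{t}\\ \tau e^{-t}&1\end{pmatrix}.
\end{equation}

\begin{definition}\label{D:rhythm}
A \textbf{Lax sequence} for a train is a sequence of nonzero traceless $2\times2$ matrices $\Xi_n$ over $\R[\tau]$ with
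\[ \Xi_{n-1}L_{t_n}=L_{t_n}\Xi_n\quad\text{for all } n. \]
An unending train that has one is a \textbf{rhythm}, or \textbf{finite-gap} train. Its \textbf{order} $p$ is the least degree of a Lax sequence.

For a Lax sequence of degree $p$, $\det\Xi_n$ is a polynomial in $z=\tau^2$ whose roots are negative and depend only on the train (Proposition \ref{P:structure}). For $x<0$ let $\nu(x)$ count the roots in $(x,0)$ with multiplicity. Let $\kappa$ be the number of sign changes of $\sin(\pi\nu(x)/2)$, zero values being ignored. The \textbf{complexity} of the rhythm is
\[ \mu=\lfloor p/2\rfloor+\kappa+1. \]
\end{definition}

Section \ref{S:rhythms} establishes the basic properties of rhythms. One always has $p/2<\mu\le p$, with $\mu=p$ if there are $p$ simple roots. Sections \ref{S:criterion} and \ref{S:converse} prove the two halves of our main result.

\begin{theorem}\label{T:main}
A population of $m$ walks remembers an unending train if and only if the train is a rhythm of complexity at most $m$. Every other unending train has a segment admitting arbitrarily small nontrivial perturbations with the same code.
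\end{theorem}

So what a population remembers depends on its size and not on its jump lengths. Moreover, if no segment can be confused with a nearby train, then no segment can be confused with any train of the same duration and spike count. Two consequences can be stated without Lax sequences.

\begin{cor}\label{C:periodic}
Suppose that the intervals $t_{n+1}-t_n$ of an unending train have period $q$. If $q\le m$, every population of $m$ walks remembers the train. If $q>m$ then, for almost every choice of the $q$ intervals, none does.
\end{cor}

\begin{cor}\label{C:single}
Consider a single walk with any jump angle $\theta\in(0,\pi/2]$. For $k\ge4$, a train in $T_k$ is recoverable if and only if its spikes are equally spaced.
\end{cor}

Periodicity is not the whole story: Example \ref{X:mcmillan} gives aperiodic trains that three walks remember. Section \ref{S:questions} collects some open questions.

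\subsection{Biological Motivation}
An axon contacts many cells, through synapses of different strengths. A population of walks is an idealization of this arrangement, with jump length standing for synaptic strength. It is complementary to the extension suggested in \cite[Section 6]{DEV}, where many neurons drive one walk. In these terms, one target retains the exact timing of tonic firing indefinitely, two retain repeated doublets, and $m$ retain any repeated motif of $m$ spikes. These statements concern exact data. We make no claim about noise.

\subsection{Comparison with earlier work}
The separation criterion of \cite[Theorem 1.6]{DEV} restricts both of the trains being compared, through a refractory length and a resolution. Here the competing train is any point of $\overline T_k$. A walk with jumps is the hyperbolic development of a staircase path. Hambly--Lyons \cite{HL} and Lyons--Xu \cite{LX} extract information about a path from its developments as the scale tends to infinity, whereas we have finitely many fixed developments. For general analytic models with $k$ parameters, Sontag \cite{Sontag} shows that $2k+1$ generic experiments distinguish whatever can be distinguished.

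The matrices (\ref{E:L}) also describe cascades of transmission lines. Peeling them off one at a time, which gives the easy part (1) of Theorem \ref{T:capacity}, is Richards' form \cite{Richards} of the Schur algorithm (see \cite{Simon}).

The ideas behind Theorem \ref{T:main} come from integrable systems and spectral theory. That critical points of conserved quantities are finite-gap goes back to Novikov \cite{Novikov} and Lax \cite{Lax}. Our contour integrals are trace formulas in the manner of Zakharov--Faddeev \cite{ZF}. Arranging for all their terms to have one sign is the idea of Killip--Simon \cite{KS}, extended to periodic and finite-gap backgrounds in \cite{DKS,Yuditskii}. A related sign condition on Hessians is used in \cite{ND}. The closest uniqueness theorems known to us are those of Killip--Vi\c{s}an \cite{KV} and Laurens \cite{Laurens}, which characterize KdV multisolitons on a zero background by finitely many conserved quantities. Theorem \ref{T:main} allows any finite number of spectral bands together with solitons (multiple roots in Definition \ref{D:rhythm}). It finds the exact number of arbitrarily placed samples needed, and shows that no other unending train is determined in this way. We do not know of such a classification in the literature. The proofs below do not assume the results just cited.

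\section{Distinct trains with identical codes}\label{S:short}

\subsection{Background and set-up}
Put
\[ H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad g_t=\exp(tH/2),\quad f_j=\exp(\ell_jJ/2). \]
After an isometry we may take $o=\ii$ in the upper half-plane, with walking and jumping represented by $g_t$ and $f_j$. By \cite[Lemma 2.7]{DEV}, the $j$th endpoint-endvector pair is the image of $(o,\bv)$ under
\[ w_j(\bt)=g_{t_1}f_j\,g_{t_2-t_1}f_j\cdots f_j\,g_{T-t_k}. \]
The pair determines this matrix up to sign, hence exactly, since its entries are nonnegative. Set
\[ \tau_j=\tanh(\ell_j/2),\qquad z=\tau^2,\qquad z_j=\tau_j^2,\qquad \Pi(z)=\prod_{j=1}^m(z-z_j), \]
and $M_\bt=L_{t_1}\cdots L_{t_k}$. As $L_t=g_t(I+\tau J)g_{-t}$, we have $w_j=\cosh^k(\ell_j/2)M_\bt(\tau_j)g_T$. This proves the following.

\begin{lemma}\label{L:code}
Trains $\bt,\bt'\in\overline T_k$ have the same code if and only if $M_\bt(\tau_j)=M_{\bt'}(\tau_j)$ for all $j$.
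\end{lemma}

Call a matrix function $X$ \textit{balanced} if $X(-\tau)=HX(\tau)H$, that is, if its diagonal entries are even and its other entries odd. The $L_t$ are balanced, and so are products and inverses of balanced matrices. We note that $\det L_t=1-z$, that the adjugate of $L_t(\tau)$ is $L_t(-\tau)$, and that
\begin{equation}\label{E:rankone}
L_t(\pm1)=e^{-t}\begin{pmatrix}e^t\\ \pm1\end{pmatrix}\begin{pmatrix}1&\pm e^t\end{pmatrix}.
\end{equation}
The coefficient of $\tau$ in $L_t$ is invertible, so all terms of a Lax sequence have the same degree.

\subsection{How many spikes a code can hold}

\begin{proof}[Proof of Theorem \ref{T:capacity}]
(1) If $\bt$ and $\bt'$ have the same code, the balanced matrix $M_\bt-M_{\bt'}$ vanishes at the $2m+1$ points $0,\pm\tau_j$. Its degree is at most $k\le2m$, so it is zero. By (\ref{E:rankone}), the image of $M_\bt(1)$ is spanned by $(e^{t_1},1)^{\top}$. Thus $t_1=t_1'$. Cancel $L_{t_1}$ and repeat.

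(2) Translations along geodesics through $\ii$ are represented by symmetric matrices. So for any initial data, the reversed train $t_n^*=T-t_{k+1-n}$ satisfies $w_j(\bt^*)=w_j(\bt)^{\top}$. Let $t_n^0=nT/(k+1)$. The vectors $\delta$ with $\delta_n=\delta_{k+1-n}$ form a space of dimension $\lceil k/2\rceil\ge m+1$, and for them $(\bt^0+\delta)^*=\bt^0-\delta$. The antisymmetric parts of the matrices $w_j(\bt^0+\delta)$ therefore define an odd map from a small sphere in this space to $\R^m$. It has a zero by the Borsuk--Ulam theorem. There the distinct trains $\bt^0\pm\delta$ have the same code.

(3) In the variables $e^{t_i},e^{t_i'}$ all sets below are semialgebraic. Take distinct trains with the same code, and delete their longest common initial string. This leaves trains $\bt,\bt'$ with $n\le k$ spikes, the same code, and $t_1\ne t_1'$. By (1), $n>2m$. It suffices to show that such pairs form a set of dimension at most $2n-3m$, since $(k-n)+(2n-3m)\le 2k-3m$.

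Let $K=\adj(M_{\bt'})M_\bt$. By (\ref{E:rankone}) and $t_1\neq t_1'$, the matrix $K(1)$ is a nonzero multiple of $(e^{t_n'},-1)^{\top}(1,e^{t_n})$. So no entry of $K$ vanishes identically, and $K$ determines $t_n$ and $t_n'$. Removing the two outer factors and repeating, we see that $K$ determines the pair.

Now $K$ is balanced of degree at most $2n$, and equals $(1-z)^nI$ at $0,\pm\tau_j$. Hence
\[ K=P(z)I+\Pi(z)\begin{pmatrix}z\alpha(z)&\tau\beta(z)\\ \tau\gamma(z)&-z\alpha(z)\end{pmatrix} \]
with $\deg P\le n$ and $\deg\alpha,\deg\beta,\deg\gamma\le n-m-1$. Taking determinants,
\[ \bigl(P-(1-z)^n\bigr)\bigl(P+(1-z)^n\bigr)=z\Pi^2\,(z\alpha^2+\beta\gamma). \]
The second factor on the left is nonzero at $0$ and at each $z_j$, so $z\Pi^2$ divides the first. This leaves $n-2m$ parameters for $P$. Given $P$ we know $z\alpha^2+\beta\gamma$, and hence the coefficient of $z^{n-m-1}$ in $\alpha$ up to sign. This leaves $n-m-1$ parameters for $\alpha$. Then $\beta\gamma\neq0$ is known, which fixes $\beta$ and $\gamma$ up to finitely many choices and one scalar. The total is $2n-3m$.

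(4) The code is real-analytic, so it has constant rank, at most $3m<k$, on an open subset of full measure in $T_k$. Its fibers there have positive dimension.
\end{proof}

\subsection{Critical points of the code}
For a finite or unending train $\bt$, write $L_n=L_{t_n}$ and $e_n=e^{t_n}$. Define $M_n$ by $M_0=I$ and $M_n=M_{n-1}L_n$, for negative $n$ too if the train is unending. Let $\bt'$ be a real sequence, not necessarily increasing, that agrees with $\bt$ except for $r<n\le k$. Put
\[ N=M_r\,L_{t'_{r+1}}\cdots L_{t'_k}\,M_k^{-1}. \]
This is unchanged if the range of indices is enlarged. It is a balanced rational matrix of determinant $1$, bounded at infinity, with poles only at $\pm1$ and with $N(0)=I$.

Translating time conjugates all the $L_n$ by the same matrix. So by Lemma \ref{L:code}, replacing a segment of $\bt$ by another train preserves its code exactly when
\begin{equation}\label{E:same}
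N(\tau_j)=I\qquad(1\le j\le m).
\end{equation}
Since $\partial_tL_t=\frac12(HL_t-L_tH)$, at $\bt'=\bt$ we have
\begin{equation}\label{E:dN}
\partial N/\partial t_n'=\tfrac12(H_{n-1}-H_n),\qquad\text{where } H_n=M_nHM_n^{-1}.
\end{equation}

Let $\mathcal V$ be the space of traceless balanced real polynomial matrices of degree at most $2m-1$. Evaluation at $\tau_1,\dots,\tau_m$ is an isomorphism $\mathcal V\to\mathfrak{sl}_2(\R)^m$. Therefore each linear functional of the values $X(\tau_j)$ of a traceless matrix $X$ can be written, for a unique $Y\in\mathcal V$, as
\[ \eta_Y(X)=\sum_{j=1}^m\frac{\tr\bigl(X(\tau_j)Y(\tau_j)\bigr)}{z_j\Pi'(z_j)}. \]

\begin{lemma}\label{L:critical}
For nonzero $Y\in\mathcal V$, the functional $\eta_Y$ annihilates all the derivatives {\rm(\ref{E:dN})} if and only if $Y$ is the $0$th term of a Lax sequence.
\end{lemma}

\begin{proof}
Let $Y_n\in\mathcal V$ agree with $M_n^{-1}YM_n$ at the $\tau_j$. The polynomial $\tr(HY_n)$ has degree less than $m$ in $z$, so the residues of $\tr(HY_n)/(z\Pi)$ sum to zero. Thus
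\[ \eta_Y(H_n)=\eta_{Y_n}(H)=-\tr(HY_n(0))/\Pi(0). \]
As $Y_n(0)$ is a multiple of $H$, the derivatives are annihilated exactly when $Y_n(0)$ is independent of $n$. In that case $Y_{n-1}L_n-L_nY_n$ has degree at most $2m$ and vanishes at $0,\pm\tau_j$, so it is zero. Conversely, if each $M_n^{-1}YM_n$ is a polynomial then it lies in $\mathcal V$. It therefore equals $Y_n$, and $Y_n(0)=Y(0)$.
\end{proof}

\section{The structure of rhythms}\label{S:rhythms}

\subsection{The future and past of a train}
Fix an unending train, and let $\cR$ be the open right half-plane. The matrix $L_n$ acts by the M\"obius map $F_n(Z)=(Z+\tau e_n)/(1+\tau Z/e_n)$, which satisfies
\begin{equation}\label{E:schur}
\frac{F_n(Z)-e_n}{F_n(Z)+e_n}=\frac{1-\tau}{1+\tau}\cdot\frac{Z-e_n}{Z+e_n}.
\end{equation}
For $\tau,Z\in\cR$, the denominator $1+\tau Z/e_n$ is nonzero and $F_n(Z)\in\cR$. The next lemma is the usual construction of Weyl functions.

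\begin{lemma}\label{L:weyl}
There are holomorphic functions $Z_n^\pm\colon\cR\to\cR$ of $\tau$, positive for $\tau>0$, with
\[ Z_{n-1}^+=F_n(Z_n^+),\qquad Z_n^-=F_n(Z_{n-1}^-). \]
They satisfy $Z_n^+(1)=e_{n+1}$. As $\tau\downarrow0$, $Z_n^+\to\infty$ and $Z_n^-\to0$.
\end{lemma}

\begin{proof}
The functions $Z_{n,r}=F_{n+1}\circ\dots\circ F_r(e_r)$ map $\cR$ to $\cR$ and take the value $e_{n+1}$ at $1$. So they form a locally bounded family. Since $\det L_n=1-z$, the difference $Z_{n,r}-Z_{n,r'}$ vanishes to order at least $r-n$ at $\tau=1$ when $r'>r$. By Montel's theorem $Z_{n,r}$ converges as $r\to\infty$, and we call the limit $Z_n^+$.

For $0<\tau<1$, each $F_n$ is increasing on $(0,\infty)$, and $F_n(Z)$ lies between $Z$ and $e_n$ by (\ref{E:schur}). Hence $Z_r^+\ge e_{r+1}$, and $Z_n^+\ge F_{n+1}\circ\dots\circ F_r(e_{r+1})$. The right side tends to $e_{r+1}$ as $\tau\downarrow0$, and $r$ is arbitrary, so $Z_n^+\to\infty$. The function $Z_n^-=\lim_{r\to-\infty}F_n\circ F_{n-1}\circ\dots\circ F_r(e_r)$ is treated in the same way, with the inequalities reversed.
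\end{proof}

Put $v_n^\pm=(\pm Z_n^\pm,1)^{\top}$. The recursions say that
\begin{equation}\label{E:v}
L_nv_n^+=(1+\tau Z_n^+/e_n)\,v_{n-1}^+,\qquad \adj(L_n)v_{n-1}^-=(1+\tau Z_{n-1}^-/e_n)\,v_n^-.
\end{equation}
The matrix with eigenvalue $\pm1$ on $v_n^\pm$ is
\[ \Gamma_n=\frac1{Z_n^++Z_n^-}\begin{pmatrix}Z_n^+-Z_n^-&2Z_n^+Z_n^-\\2&Z_n^--Z_n^+\end{pmatrix}. \]
It is holomorphic on $\cR$, satisfies $\Gamma_{n-1}L_n=L_n\Gamma_n$, and tends to $H$ as $\tau\downarrow0$.

From now on we identify $\cR$, by $z=\tau^2$, with the slit plane $\mathbb C\setminus(-\infty,0]$. Values at $z=x<0$ are always limits from above.

\subsection{The minimal Lax sequence}

\begin{proposition}\label{P:structure}
Let $\bt$ be a rhythm of order $p$.
\begin{enumerate}
\item There is a unique Lax sequence $(\Xi_n)$ of degree $p$ with $\Xi_n(0)=H$. It is balanced, and every Lax sequence has the form $(h\Xi_n)$ with $h\in\R[\tau]$.
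\item $\Delta=-\det\Xi_n$ is independent of $n$, and is a polynomial in $z$ of degree at most $p$ whose roots are all negative. We have $\Xi_n=\rho\Gamma_n$, where $\rho$ is the square root of $\Delta$ on the slit plane with $\rho(0)=1$.
\item $\Delta(x)<0$ for some $x<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(Y_n)$ be any Lax sequence. By (\ref{E:v}),
\[ (1+\tau Z_n^+/e_n)^2\det(Y_{n-1}v_{n-1}^+,v_{n-1}^+)=(1-z)\det(Y_nv_n^+,v_n^+). \]
Iterating, we find that each of these determinants vanishes to infinite order at $\tau=1$, hence identically. So $v_n^+$ is an eigenvector of $Y_n$. The second half of (\ref{E:v}) shows likewise that $v_n^-$ is one. Therefore $Y_n=\rho_Y\Gamma_n$, where $\rho_Y=\frac12\tr(Y_n\Gamma_n)$ is holomorphic and independent of $n$.

Let $(\Xi_n)$ have degree $p$, and put $\rho=\rho_\Xi$. There is no complex number at which all the $\Xi_n$ vanish, since we could divide by its minimal real polynomial. Any Lax sequence is $(h\Xi_n)$ with $h=\rho_Y/\rho$ a real rational function, and by the last remark $h$ has no poles.

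The value $\Xi_n(0)$ is independent of $n$, so it is nonzero. It is a multiple of $H$ because $\Gamma_n\to H$, and we scale it to be $H$. The sequence is then unique. As $H\Xi_n(-\tau)H$ has the same properties, $\Xi_n$ is balanced. This proves (1). Part (2) follows, because $\Delta=\rho^2$ is even, $\Delta(0)=1$, and $\rho$ has no zero in $\cR$.

Write $\Xi_n=\left(\begin{smallmatrix}\alpha_n&b_n\\c_n&-\alpha_n\end{smallmatrix}\right)$. By (2),
\begin{equation}\label{E:Z}
Z_n^\pm=(\rho\pm\alpha_n)/c_n.
\end{equation}
If (3) fails, every root of $\Delta$ has even multiplicity. Then $\rho$ is a polynomial in $z$, and each $Z_n^+$ is an odd rational function of $\tau$. Write $Z_{n-1}^+=P/Q$ in lowest terms, so that $Z_n^+=(P-\tau e_nQ)/(Q-\tau P/e_n)$. Since $Z_{n-1}^+(\pm1)=\pm e_n$, this numerator and denominator both vanish at $\pm1$. Hence $\deg Z_n^+<\deg Z_{n-1}^+$ for every $n$, which is impossible.
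\end{proof}

On the negative axis $\rho=\ii^{\,\nu}|\Delta|^{1/2}$. So \emph{$\kappa$ is the number of sign changes of $\im\rho$ there}. The function $\nu$ takes at least one odd value, by (3), and at most $\lceil p/2\rceil$. Thus $0\le\kappa\le\lceil p/2\rceil-1$ and $p/2<\mu\le p$, with $\mu=p$ if $\Delta$ has $p$ simple roots.

\begin{example}\label{X:periodic}
Suppose that $t_{n+q}=t_n+D$ for all $n$. The matrices $W_n=L_{n+1}\cdots L_{n+q}g_D$ satisfy $W_{n-1}L_n=L_nW_n$ and $W_n(0)=g_D$. Their traceless parts form a balanced Lax sequence, so $\mu\le p\le q$. By Proposition \ref{P:structure},
\[ (\tfrac12\tr W_n)^2-(1-z)^q=h(z)^2\Delta(z) \]
for some polynomial $h$. The coefficients on the left are real-analytic functions of the $q$ intervals, defined on all of $\R^q$. For the intervals $(0,\dots,0,D)$ and $z=-\tan^2\varphi$, the left side is
\[ \bigl(\cosh^2(D/2)\cos^2(q\varphi)-1\bigr)/\cos^{2q}\varphi, \]
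which has $q$ zeros in $0<\varphi<\pi/2$. Its leading coefficient and discriminant are therefore not identically zero, and it has $q$ simple roots for almost all intervals. For these, $h$ is constant and $\mu=p=q$.
\end{example}

\begin{example}\label{X:mcmillan}
Put $y_n=\tanh((t_{n+1}-t_n)/2)$. Suppose that for some constants $A$ and $B$ these numbers obey McMillan's recurrence \cite{McMillan},
\begin{equation}\label{E:mcm}
(1-y_n^2)(y_{n-1}+y_{n+1})=2A-2By_n.
\end{equation}
We claim that the train is a rhythm of order at most $3$. Set
\begin{gather*}
u_n=(1-z)A+z(y_{n-1}+y_n),\qquad d_n=y_n-y_{n-1},\\
\beta_n=2+(1-z)(B-1-y_{n-1}y_n),\\
Y_n^\pm=(u_n\pm zd_n)H+\tau\beta_nJ+\tau(d_n\pm u_n)HJ.
\end{gather*}
Then $Y_n^-(I+\tau J)=(I+\tau J)Y_n^+$ identically. So $g_{t_n}Y_n^+g_{-t_n}$ is a Lax sequence provided that it equals $g_{t_{n+1}}Y_{n+1}^-g_{-t_{n+1}}$. With $\gamma^+=d_n+u_n$ and $\gamma^-=d_{n+1}-u_{n+1}$, this amounts to
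\begin{gather*}
u_n+zd_n=u_{n+1}-zd_{n+1},\qquad \beta_n-\beta_{n+1}=y_n(\gamma^++\gamma^-),\\
\gamma^+-\gamma^-=y_n(\beta_n+\beta_{n+1}).
\end{gather*}
The first two equations are identities and the third is (\ref{E:mcm}).

Now fix $y_*\in(0,1)$ and an irrational multiple $\omega$ of $\pi$. Take $B=2y_*^2-(1-y_*^2)\cos\omega$, and choose $A$ so that $y_n\equiv y_*$ solves (\ref{E:mcm}). The map $(y_{n-1},y_n)\mapsto(y_n,y_{n+1})$ preserves
\[ y^2+y'^2-y^2y'^2+2Byy'-2A(y+y'), \]
which has a nondegenerate local minimum at $(y_*,y_*)$. Nearby orbits thus stay near this point, and define unending trains. The derivative of the map there has eigenvalues $e^{\pm\ii\omega}$, so no iterate is the identity. By analyticity, almost all of these rhythms are aperiodic.
\end{example}

\section{A criterion for being remembered}\label{S:criterion}

In this section $\bt$ is a rhythm, and $\bt'$ is a real sequence differing from it in finitely many places. We compare them by means of
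\begin{equation}\label{E:a}
a=\tfrac12\tr\bigl(N(I+\Gamma_0)\bigr)=\frac{\tr N}2+\frac{\tr(N\Xi_0)}{2\rho},
\end{equation}
which in scattering theory is the reciprocal of the transmission coefficient. Both traces on the right are real rational functions of $z$ with no finite pole except $z=1$. At infinity they are $O(1)$ and $O(|z|^{p/2})$ respectively. Also $a$ is holomorphic near $z=0$, with $a(0)=1$.

\begin{lemma}\label{L:a}
\begin{enumerate}
\item The function $a$ is holomorphic and nonzero on the whole slit plane, and positive on $(0,\infty)$. It is jointly analytic in $z$ and the altered times.
\item If $\Delta(x)<0$ then $|a(x)|\ge1$. If equality holds on an interval of such $x$, then $\bt'=\bt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Renumbering the spikes conjugates $N$ and $\Gamma_0$ by the same matrix. So we may assume that only $t_1,\dots,t_k$ are altered, and $N=M_k'M_k^{-1}$, where primes refer to $\bt'$. Define $Z_k'=Z_k^+$ and $Z_{n-1}'=F_n'(Z_n')$. As in (\ref{E:v}),
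\[ M_kv_k^+=Uv_0^+,\qquad M_k'v_k^+=U'(Z_0',1)^{\top}, \]
where $U=\prod_{n=1}^k(1+\tau Z_n^+/e_n)$ and $U'=\prod_{n=1}^k(1+\tau Z_n'/e_n')$. Since $\frac12(I+\Gamma_0)=v_0^+(1,Z_0^-)/(Z_0^++Z_0^-)$, we get
\[ a=\frac{U'}{U}\cdot\frac{Z_0'+Z_0^-}{Z_0^++Z_0^-}. \]
All the $Z$'s lie in $\cR$, and (1) follows.

Suppose that $\Delta(x)<0$. Then $\alpha_n$ is real, while $\tau,\rho,b_n,c_n$ are imaginary, and $b_nc_n=\Delta-\alpha_n^2<0$. By (\ref{E:Z}), $Z_n^+$ continues analytically across the axis at $x$, and $Z_n^-=\overline{Z_n^+}$ there. Its real part $\rho/c_n$ is nonzero, hence positive. For imaginary $\tau$ we have
\[ |1+\tau Z/e_n|^2\re F_n(Z)=(1-z)\re Z. \]
It follows that $|U'|^2\re Z_0'=|U|^2\re Z_0^+>0$, and so
\[ |a|^2=\frac{\bigl|Z_0'+\overline{Z_0^+}\bigr|^2}{4\re Z_0'\,\re Z_0^+}=1+\frac{|Z_0'-Z_0^+|^2}{4\re Z_0'\,\re Z_0^+}. \]
If $|a|=1$ on an interval, then $Z_0'\equiv Z_0^+$ by analytic continuation. Evaluating at $\tau=1$ gives $t_1'=t_1$. Then $Z_1'\equiv Z_1^+$, and we continue inductively.
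\end{proof}

Equality of codes gives $\log a$ a zero at each $z_j$. We now show that it cannot afford that many zeros.

\begin{proposition}\label{P:rigid}
If $\bt$ is a rhythm of complexity $\mu\le m$ and {\rm(\ref{E:same})} holds, then $\bt'=\bt$.
\end{proposition}

\begin{proof}
Take the branch of $\log a$ on the slit plane that is real on $(0,\infty)$. It vanishes at $0$ and, by (\ref{E:same}), at each $z_j$. Since $a$ is algebraic, $\log a$ has at worst logarithmic singularities, at infinity and at finitely many negative points.

Write $\Delta=S^2\Delta_0$, with $\Delta_0$ squarefree and $S(0)=\Delta_0(0)=1$, and put $\rho_0=\rho/S$. The roots of $\Delta_0$ cut the negative axis into open intervals. From right to left, call them
\[ G_0,\ B_1,\ G_1,\ B_2,\ \dots,\ B_r, \]
followed by an unbounded interval $G_r$ if $\deg\Delta$ is even. These are the \textit{gaps} and \textit{bands}. By Proposition \ref{P:structure}(3), $r\ge1$. We have $\rho_0=(-1)^l|\rho_0|$ on $G_l$ and $\rho_0=(-1)^{l-1}\ii|\rho_0|$ on $B_l$.

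By (\ref{E:a}), $a$ is real and meromorphic on each gap, and $Sa$ has no poles there. So $\xi=\pi^{-1}\im\log a$ is an integer-valued step function on the gaps. Moving left, we pass above each zero and pole. Hence $\xi$ rises by the order of each zero of $a$, and falls by the order of each pole. In particular, the total fall of $\xi$ in a gap is at most the number of roots of $S$ in that gap, counted with multiplicity.

Let $\phi=\im(\rho_0\log a)$ on the negative axis. Define $\varsigma=(-1)^{l-1}$ on $B_l$ and $\varsigma=(-1)^l\sgn\xi$ on $G_l$. By Lemma \ref{L:a}(2), $\phi=\varsigma|\phi|$ outside a finite set. Put $\chi=(p-\deg\Delta)/2\ge0$.

\begin{claim}
The step function $\varsigma$ has at most $\kappa+\deg S+\chi$ sign changes.
\end{claim}

\begin{proof}[Proof of Claim]
Choose a real polynomial $h_0$ of degree $\kappa$ with $h_0\im\rho\ge0$ on the negative axis. Let $n_l$ be the number of roots of $h_0S$ in the closure of $G_l$, with multiplicity. Then $\sum n_l\le\kappa+\deg S$, and the total fall of $\xi$ in $G_l$ is at most $n_l$. We count the sign changes of $(-1)^l\varsigma$ across $G_l$ and its adjacent bands, reading from right to left and discarding zeros.

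For $0<l<r$, the signs are $-$, then those of $\xi$, then $+$. There are $2d+1$ changes, where $d$ is the number of changes of $\xi$ from $+$ to $-$. Each of these needs a fall of at least $2$, so $2d\le n_l$. But $h_0S\im\rho_0\ge0$, so $h_0S$ has opposite signs on $B_l$ and $B_{l+1}$, and $n_l$ is odd. Hence $2d+1\le n_l$.

For $l=0$, the signs are those of $\xi$, then $+$, and $\xi$ starts at $0$. A maximal run of minus signs that follows a plus sign accounts for two changes, and needs a fall of at least $2$. An initial run accounts for one change, and needs a fall of at least $1$. So there are at most $n_0$ changes.

If $G_r$ is present, the signs are $-$, then those of $\xi$. In this case $\rho$ is meromorphic at infinity. By (\ref{E:a}), $a\sim Cz^n$ for some $C>0$ and some integer $n\le\chi$, so $\xi=n$ far to the left. Append a final fall of size $\max(n,0)$, after which $\xi\le0$. A maximal run of plus signs followed by a minus sign accounts for two changes and a fall of at least $2$. A terminal run accounts for one change and a fall of at least $1$. So there are at most $n_r+\chi$ changes. Adding these bounds proves the claim.
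\end{proof}

By the claim there is a real polynomial $h\ne0$, of degree at most $\kappa+\deg S+\chi$, with $h\phi\ge0$ almost everywhere on the negative axis. Then $h\rho_0=O(|z|^{\kappa+p/2})$, and $\mu\le m$ means that $\kappa+p/2\le m-\frac12$. Consequently
\[ \Phi=\frac{h\,\rho_0\log a}{z\,\Pi}=O\bigl(|z|^{-3/2}\log|z|\bigr). \]
The function $\Phi$ is holomorphic in the upper half-plane. It is holomorphic and real along $[0,\infty)$, because the zeros of $\log a$ cancel those of $z\Pi$. Its other singularities are at worst logarithmic. Cauchy's theorem gives $\int_\R\Phi\,dx=0$, whose imaginary part is
\[ \int_{-\infty}^0\frac{h(x)\phi(x)}{x\,\Pi(x)}\,dx=0. \]
The integrand has one sign, so $\phi=0$ almost everywhere. Thus $|a|=1$ on a subinterval of $B_1$ where $\Delta<0$, and Lemma \ref{L:a}(2) gives $\bt'=\bt$.
\end{proof}

\section{Perturbing every other train without changing its code}\label{S:converse}

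For most trains the converse follows from Lemma \ref{L:critical} and the implicit function theorem. The remaining case is that of a rhythm with $p<2m$ and $\mu>m$, all of whose segments are critical points of the code. To treat it we first identify the possible first variations of $N$.

\begin{lemma}\label{L:tangent}
Let $\bt$ be a rhythm. The derivatives {\rm(\ref{E:dN})} with $-k<n\le k$ form a basis of the space of matrices $X=\tilde X/(1-z)^k$ such that
\begin{itemize}
\item $\tilde X$ is a traceless balanced real polynomial matrix of degree at most $2k$, with $\tilde X(0)=0$; and
\item $\tr(X\Xi_0)$ is a polynomial.
\end{itemize}
\end{lemma}

\begin{proof}
The first condition defines a space of dimension $3k$, on which the first $k$ Taylor coefficients of $\tilde X$ at $\tau=1$ are coordinates. Since $\Xi_0(1)\ne0$, the second imposes $k$ independent linear conditions. So the space has dimension $2k$. It contains $H_n-H$ for $0<|n|\le k$, because $\tr(H_n\Xi_0)=\tr(H\Xi_n)$. These $2k$ matrices have the same span as the derivatives, so it remains to show that they are independent.

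Let $n>0$. By (\ref{E:rankone}), $M_n(1)=uv^{\top}$ for positive vectors $u,v$. Its adjugate is $v^\perp(u^\perp)^{\top}$, where $v^\perp=(v_2,-v_1)^{\top}$. So $(1-z)^nH_n$ takes the value $2v_1v_2\,u(u^\perp)^{\top}$ at $\tau=1$, and the image of this matrix is spanned by a positive vector. The same computation, starting from $M_{-n}^{-1}(1)$, shows that $(1-z)^nH_{-n}$ takes a nonzero value whose image is spanned by a vector with entries of opposite signs. Thus $H_n$ and $H_{-n}$ have poles of order exactly $n$, with independent leading coefficients. Independence follows by considering the highest pole in a linear relation.
\end{proof}

\begin{proposition}\label{P:flexible}
Suppose that the unending train $\bt$ is not a rhythm of complexity at most $m$. Then for all large $k$ there are arbitrarily small nonzero perturbations of $(t_n)_{-k<n\le k}$ that satisfy {\rm(\ref{E:same})}.
\end{proposition}

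\begin{proof}
For a perturbation $\delta\in\R^{2k}$ of these times, let $\Theta(\delta)\in\mathfrak{sl}_2(\R)^m$ list the traceless parts of the $N(\tau_j)$. Near $\delta=0$, condition (\ref{E:same}) is equivalent to $\Theta=0$. The image of $D\Theta(0)$ increases with $k$, so for large $k$ its annihilator is the one given by Lemma \ref{L:critical}. If $\bt$ is not a rhythm, or if its order is at least $2m$, this annihilator is zero. The implicit function theorem then finishes the proof once $2k>3m$.

Otherwise $d=m-1-\lfloor p/2\rfloor$ is nonnegative. By Proposition \ref{P:structure}(1), the annihilator consists of the functionals $\eta_{h\Xi_0}$ with $h\in\R[z]$ and $\deg h\le d$. The hypothesis $\mu>m$ says that $\kappa\ge d+1$. For $\bt'=\bt+\epsilon\delta$, expand
\[ N=I+\epsilon X+\epsilon^2X_2+\cdots. \]

\begin{claim}\label{Cl:hessian}
If $X(\tau_j)=0$ for all $j$, and $\deg h\le d$, then
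\[ \eta_{h\Xi_0}(X_2)=-\frac1\pi\int_{-\infty}^0\frac{h\,\det X\,\im\rho}{x\,\Pi}\,dx. \]
\end{claim}

\begin{proof}[Proof of Claim]
From $\det N=1$ we get $\tr X_2=-\det X$. By (\ref{E:a}), the coefficient of $\epsilon^2$ in $2\rho a$ is therefore $\tr(X_2\Xi_0)-\rho\det X$. This is holomorphic on the slit plane by Lemma \ref{L:a}(1), and it vanishes at $z=0$. So
\[ \frac{h\,\bigl(\tr(X_2\Xi_0)-\rho\det X\bigr)}{z\,\Pi} \]
has poles only at the $z_j$, and its residues there sum to $\eta_{h\Xi_0}(X_2)$. It is $O(|z|^{-3/2})$, since $d+p/2\le m-\frac12$. Its boundary values on the two sides of the slit are conjugate, and $\tr(X_2\Xi_0)$ and $\det X$ are real there. Integrating around the slit gives the formula.
\end{proof}

Now put
\[ X_*=\frac{\Pi(z)}{(1-z)^{m+p}}\begin{pmatrix}0&b_0\\-c_0&0\end{pmatrix}, \]
so that $\tr(X_*\Xi_0)=0$. Let $P$ be a real polynomial in $1/(1-z)$. By Lemma \ref{L:tangent}, for large $k$ the matrix $PX_*$ is the first variation $X$ of a unique $\delta$. This $\delta$ lies in $\ker D\Theta(0)$ because of the factor $\Pi$. For it, Claim \ref{Cl:hessian} reads
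\[ \eta_{h\Xi_0}(X_2)=\int_{-\infty}^0hP^2\sigma\,dx,\qquad\text{where }\sigma=-\frac{\det X_*\,\im\rho}{\pi x\,\Pi}. \]
Here $\sigma$ is continuous and $(1+|x|)^d\sigma$ is integrable. Where $\im\rho\ne0$ we have $b_0c_0<0$, so $\det X_*<0$. Hence $\sigma$ has $\kappa\ge d+1$ sign changes.

\begin{claim}
There are real polynomials $P_0,\dots,P_{d+1}$ in $1/(1-z)$ such that the quadratic map
\[ Q\colon\R^{d+2}\to\R^{d+1},\qquad Q(\lambda)=\Bigl(\int_{-\infty}^0x^l\bigl({\textstyle\sum_i}\lambda_iP_i\bigr)^2\sigma\,dx\Bigr)_{0\le l\le d}, \]
has a zero $\lambda^*$ at which its derivative is onto.
\end{claim}

\begin{proof}[Proof of Claim]
Choose $x_0<\dots<x_{d+1}<0$ at which $\sigma$ is nonzero and alternates in sign. The map
\[ Q_0(\lambda)=\sum_i\lambda_i^2\,\sgn\sigma(x_i)\,(1,x_i,\dots,x_i^d) \]
vanishes when $\lambda_i^2=\prod_{l\ne i}|x_i-x_l|^{-1}$, since a divided difference of order $d+1$ kills polynomials of degree at most $d$. Its derivative there is onto, by the Vandermonde determinant. A zero of this kind persists under small changes of the coefficients.

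In the definition of $Q$, first replace the $P_i$ by continuous functions $\varphi_i$ with small disjoint supports about the $x_i$ and with $\int\varphi_i^2|\sigma|=1$. The resulting map is as close to $Q_0$ as we please. By the Weierstrass theorem, each $\varphi_i$ is a uniform limit on $(-\infty,0)$ of polynomials in $1/(1-x)$. Good enough approximations $P_i$ have the required property.
\end{proof}

We finish with a standard second-order form of the implicit function theorem (compare \cite[Chapter 20]{AS}). Take $k$ large, and let $\delta(\lambda)\in\ker D\Theta(0)$ correspond to $\sum\lambda_iP_iX_*$. It is linear in $\lambda$. Since $Q$ is a quadratic function of $\delta(\lambda)$ and $DQ(\lambda^*)\ne0$, we have $\delta(\lambda^*)\ne0$. For $y\in\R^{2k}$, the map
\[ (\epsilon,\lambda,y)\mapsto\epsilon^{-2}\,\Theta\bigl(\epsilon\,\delta(\lambda)+\epsilon^2y\bigr) \]
extends smoothly to $\epsilon=0$, where it equals
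\[ D\Theta(0)y+\tfrac12D^2\Theta(0)\bigl(\delta(\lambda),\delta(\lambda)\bigr). \]
In the coordinates $\eta_{z^l\Xi_0}$ on the cokernel of $D\Theta(0)$, this expression is $Q(\lambda)$. So for some $y^*$ it vanishes at $(\lambda^*,y^*)$, and it is a submersion in $(\lambda,y)$ there. The zero persists for small $\epsilon$. We obtain zeros of $\Theta$ of the form $\epsilon\,\delta(\lambda^*)+O(\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main} and Corollary \ref{C:periodic}]
A train with the same duration, spike count and code as a segment of $\bt$ gives a sequence $\bt'$ satisfying (\ref{E:same}). So Proposition \ref{P:rigid} shows that rhythms of complexity at most $m$ are remembered. For any other unending train, take $k$ from Proposition \ref{P:flexible}, and a time interval containing exactly the spikes with $-k<n\le k$, all in its interior. Small perturbations of this segment are again trains, and the proposition supplies some with the same code. The corollary now follows from Example \ref{X:periodic}.
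\end{proof}

\begin{proof}[Proof of Corollary \ref{C:single}]
Let $\theta=\pi/2$ first. Equally spaced spikes extend to a rhythm of complexity $1$. Proposition \ref{P:rigid} places no ordering condition on $\bt'$, so the train is recoverable.

Conversely, a recoverable train in $T_k$ with $k\ge4$ is a critical point of the code. By Lemma \ref{L:critical} it has a Lax sequence $\left(\begin{smallmatrix}\alpha&\tau\beta_n\\ \tau\gamma_n&-\alpha\end{smallmatrix}\right)$, $0\le n\le k$, with $\alpha,\beta_n,\gamma_n\in\R$. Comparing entries gives
\[ \beta_{n-1}=e_n^2\gamma_n,\qquad\beta_n=\beta_{n-1}+2\alpha e_n,\qquad\gamma_{n-1}=\gamma_n+2\alpha/e_n. \]
With $u_n=e_n\gamma_n$ and $r_n=e_{n+1}/e_n$, it follows for $1\le n<k$ that
\[ r_nu_{n+1}=u_n+2\alpha,\qquad r_nu_n=u_{n+1}+2\alpha. \]
Subtracting shows that $u_n$ is a constant $u$. It is nonzero, as otherwise the whole sequence would vanish. So $r_n=1+2\alpha/u$ is constant.

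For $\theta<\pi/2$, the jump is a symmetric matrix $f$ with positive entries and $f_{11}>f_{22}$. Define $c>0$ by $e^{2c}=f_{11}/f_{22}$. Then $f=g_c\exp(\ell'J/2)g_c$ for some $\ell'>0$. The code of $\bt$ is therefore that of the train $(t_n+(2n-1)c)$, of duration $T+2kc$, for a right-angled walk. This translation of $\R^k$ preserves equal spacing and critical points, so both arguments apply.
\end{proof}

\begin{remark}
Together with Lemma \ref{L:critical} and Example \ref{X:periodic}, this computation shows that for $k\ge3$ the critical points of a single walk are exactly the equally spaced trains. This agrees with \cite[Proposition 2.17]{DEV}, but not with the locus given in Example 2.18 of the first arXiv version of that paper. In the notation used there, $L_i^{-1}L_{i+1}$ should be $fg_{\delta_i}$ in place of $g_{\delta_i}f$.
\end{remark}

\section{Further Questions}\label{S:questions}

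\subsection{Noise}
The integrand in the proof of Proposition \ref{P:rigid} has one sign, which suggests a quantitative version. If the code of a train is close to that of a segment of a rhythm with $\mu\le m$, must its intervals be close to those of some rhythm, uniformly in the length of the segment? In the other direction, Proposition \ref{P:flexible} gives no bound on the length of the shortest segment that is forgotten.

\subsection{Other populations}
Our method depends on the walks differing only in jump length, which makes $M_\bt$ a polynomial in the parameter that varies. Do $m$ walks with one jump length and distinct speeds also attain the bound $2m$ of Theorem \ref{T:capacity}, and what do they remember? One can also ask what survives if the endvectors are discarded, or if the number of spikes must itself be read from the code.

\end{document}
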